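# Resilient Reachability of Affine Targets and the Linear Evasion Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a loss of control authority over some actuators, a mission may only require that some outputs take a prescribed value, at a time left to the controller. We study when this can be guaranteed exactly. We consider linear systems that are controllable before the malfunction, symmetric convex input bounds, and arbitrary affine targets. We establish a dichotomy decided by a rank test. If the test succeeds, the target is resiliently reachable from an open set of initial states whenever the undesirable inputs are small enough, even if they cannot be canceled. If it fails, undesirable inputs of any amplitude can prevent arrival from every state outside the target. When the inputs do not enter the first derivative of the outputs, as for position targets of mechanical systems, we also determine the critical amplitude separating the two behaviors. It is a supremum of values of convex programs, and it has a closed form when the relative degree is uniform. For such outputs, this solves the evasion problem of Pontryagin and Mishchenko at every amplitude except the critical one. We illustrate the results on a fighter jet, an orbital interception, and a system with an irrational critical amplitude.

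## 1 Introduction

In 2021, thrusters of the Nauka module fired uncommanded and rotated the International Space Station. Bouvier and Ornik [1] model such events as a *partial loss of control authority*: some actuators produce arbitrary bounded inputs, which the controller measures but cannot choose. They ask which targets remain reachable, and they list the avoidance of dangerous locations as an open direction.

Their answer concerns point targets and rests on Hájek's duality theorem [2]. The controller cancels the undesirable input and steers with the authority that is left. Their definition of resilient reachability, however, leaves the arrival time free, whereas the duality theorem prescribes it. Moreover, many missions constrain only a few outputs. Either freedom can make cancellation unnecessary. Work on nonlinear systems also treats point targets at a prescribed time [3].

With an affine target and a free arrival time, the question becomes a classical one. Pontryagin and Mishchenko [4, 5] asked when an evader can avoid a subspace forever from every initial state outside it. They showed that superiority of the evader on a plane of outputs is enough. Further evasion conditions were found by Gamkrelidze and Kharatishvili [6], Satimov [7], Chikrii [8] and Yong [9], among others. Conditions for capture come from Pontryagin's direct methods [10] and from the method of resolving functions [11]. Rank conditions for max-min control with unbounded inputs appear in [12]. The explicit tests for capture and for evasion leave a gap between them, and we know of no test on the system matrices that closes it.

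This paper makes three contributions, for nominally controllable systems with symmetric convex input sets.

- We give a necessary and sufficient rank condition for an arbitrary affine target to be resiliently reachable from some outside state, for some positive amplitude of the undesirable inputs (Theorem 2). If the healthy actuators alone make the system controllable with bounded inputs, the same condition gives reachability from *every* state at small amplitudes.
- We determine the critical amplitude when the inputs do not enter the first derivative of the outputs, and in two other cases (Theorem 3). A dissipation inequality replaces the cancellation condition. For a uniform relative degree of at least two, the free arrival time is worth exactly one extra actuator of unlimited strength (Corollary 1).
- For outputs whose first derivative contains no input, we derive a threshold for the safe avoidance of a dangerous affine set (Corollary 3).

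We do not decide the game at the critical amplitude itself, and we do not compute the full set of winning initial states. For some targets that mix relative degree one with higher degrees, we decide whether the critical amplitude is positive but do not find its value.

Several ingredients are borrowed. These are the alternating sums of [10], invariant set recursions [13], the subspace algorithms of geometric control [14], and the rescaling by the time to go used in prescribed-time control [15]. Dodging across the direction of approach goes back to the directional evasion methods described in [11]. Our main new step is to stratify the target and to attach a convex game to each point outside the last stratum. Where the controller loses this game, the adversary can dodge in arbitrarily little time, so all such points can be discarded.

Sections 2 and 3 give the problem and the background. Section 4 defines the rank test and the convex game. Sections 5 and 6 construct the strategies of the two players. Section 7 proves the main theorems and Section 8 presents examples.

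*Notation:* $\mathcal F(\mathcal S)$ is the set of measurable signals with values in $\mathcal S$. The support function of $\mathcal S$ is $\sigma_{\mathcal S}(v):=\max_{s\in\mathcal S}\langle v,s\rangle$. Sums of sets are Minkowski sums, and $[-d,d]$ is the segment from $-d$ to $d$. The closed Euclidean ball is $\mathbb B(z,\rho)$. The direction space of an affine subspace $\mathcal L$ is $\vec{\mathcal L}$. The controllability matrix of $(A,B)$ is $\mathcal C(A,B)$.

## 2 Problem Statement

After the malfunction, the dynamics are

$$\dot x=Ax+Bu+Cw,\qquad x(0)=x_0\in\mathbb R^n,\qquad u(t)\in\mathcal U,\quad w(t)\in\mu\mathcal W. \tag{1}$$

The input $u$ is controlled, $w$ is undesirable, and $\mu>0$ is its *amplitude*. The sets $\mathcal U$ and $\mathcal W$ are compact, convex and symmetric, with nonempty interiors. The setting of [1] corresponds to cubes and $\mu=1$. We write $\bar B:=[B\ C]$ and assume throughout that $\operatorname{rank}\mathcal C(A,\bar B)=n$. The target is

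$$\mathcal M:=\{x: Hx=y_{tg}\},$$

where $H\in\mathbb R^{q\times n}$ has rank $q\ge1$.

A map between signals is *causal* if, whenever two arguments agree almost everywhere on $[0,t]$, so do their images. A *controller* is a causal map $\mathcal F(\mu\mathcal W)\to\mathcal F(\mathcal U)$. An *adversary* is a causal map in the other direction.

**Definition 1.** A set is *resiliently reachable* from $x_0$ if there is a controller such that, for every $w$, the state belongs to the set at some finite time.

**Definition 2.** An adversary *avoids* a closed set $\mathcal S$ from $x_0$ on $[0,T]$ if there is $\varepsilon>0$ such that $\operatorname{dist}(x(t),\mathcal S)\ge\varepsilon$ for all $u$ and all $t\in[0,T]$. The set is *evadable* if such an adversary exists for all $x_0\notin\mathcal S$ and all $T$.

An evadable target is not resiliently reachable from any outside state (Lemma 2 of the Appendix).

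**Definition 3.** The *critical amplitude* $\mu^*\in[0,\infty]$ is the supremum of the $\mu$ for which $\mathcal M$ is resiliently reachable from some $x_0\notin\mathcal M$. It is $0$ if there is no such $\mu$.

**Problem 1.** Decide whether $\mu^*>0$.

**Problem 2.** Determine $\mu^*$.

## 3 Background Results

Two classical results serve only as points of comparison.

Hájek's theorem [2], as used in [1], replaces (1) by $\dot x=Ax+z$, where $z$ ranges over the Minkowski difference of $B\mathcal U$ and $\mu C\mathcal W$. This difference is nonempty exactly when $\mu C\mathcal W\subseteq B\mathcal U$.

The basic evasion theorem of [4] asks for two independent combinations $H_2x$ of the outputs and an integer $\nu$ such that $H_2A^j\bar B=0$ for $j\le\nu-2$ and

$$H_2A^{\nu-1}B\,\mathcal U\subseteq\operatorname{int}\big(\mu H_2A^{\nu-1}C\,\mathcal W\big). \tag{2}$$

Our proofs use the Hautus test, pole placement [14], and the following result.

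**Theorem 1** (Brammer [16]). If $\operatorname{rank}\mathcal C(A,B)=n$ and all eigenvalues of $A$ have zero real part, then $\dot x=Ax+Bu$ can be steered between any two states with inputs in any given neighborhood of $0$.

## 4 Rank Test and Tangent Game

### 4.1 Stratification of the target

For a nonempty affine subspace $\mathcal L\subseteq\mathcal M$, define

$$E_0:=\vec{\mathcal L},\qquad E_j:=E_{j-1}+\operatorname{Im}(A^{j-1}\bar B),\qquad G_j:=E_j\cap E_{j-1}^\perp .$$

Then $E_n=\mathbb R^n$. In a short time $\tau$, the inputs displace the state by order $\tau^j$ along $G_j$. Let $\pi_0$ and $\pi_j$ be the orthogonal projections onto $E_0$ and $G_j$. The *order* of $\mathcal L$ is the least $k\ge1$ such that $A\mathcal L\subseteq E_k$.

Set $\mathcal L_0:=\mathcal M$. As long as $\mathcal L_i$ is nonempty and has order $k\ge2$, set

$$\mathcal L_{i+1}:=\{z\in\mathcal L_i:\ \pi_kAz=0\},$$

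where $\pi_k$ is computed for $\mathcal L_i$. By minimality of $k$, this is a proper affine subspace of $\mathcal L_i$ or is empty. The sequence thus stops after at most $n$ steps. Its last term $\mathcal V$ is called the *core*. It is empty or has order $1$.

The directions of $G_j$ that only the lost actuators influence at order $j$ form the space

$$D_j:=\{v\in G_j:\ v^\top A^{j-1}B=0\}.$$

Every nonzero $v\in D_j$ satisfies $v^\top A^{j-1}C\ne0$, since otherwise $v\perp E_j$. The *deficit* of $\mathcal L$ is

$$\sum_{j=1}^n\dim D_j=\sum_{j=1}^n\Big(\dim E_j-\dim\big(E_{j-1}+\operatorname{Im}(A^{j-1}B)\big)\Big).$$

**Definition 4.** An affine subspace $\mathcal L$ of order $k$ *passes the rank test* if its deficit is $0$, or if its deficit is $1$ and $A\mathcal L\not\subseteq E_{k-1}+\operatorname{Im}(A^{k-1}B)$.

### 4.2 The tangent game

With sums over $1\le j\le n$, define

$$N:=\sum j\pi_j,\qquad \Pi_\tau:=\sum\tau^{-j}\pi_j,\qquad [\hat B\ \hat C]:=\sum\frac{\pi_jA^{j-1}[B\ C]}{(j-1)!}.$$

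For $d\in G_k$, possibly zero, let $X_d:=E_0^\perp\cap d^\perp$ and let $P$ be the orthogonal projection onto $X_d$. It commutes with every $\pi_j$. The *tangent game* is

$$\xi'=N\xi+P(\hat Bu+\hat Cw),\qquad \xi\in X_d, \tag{3}$$

where the controller tries to keep $\xi$ bounded. We will see that (3) describes the last instants before arrival, in logarithmic time. The discarded direction $d$ is the one in which errors can be corrected by arriving earlier or later.

Let $g_\mu:=\sigma_{\hat B\mathcal U}-\mu\,\sigma_{\hat C\mathcal W}$.

**Definition 5.** A number $\mu\ge0$ is *feasible* for $(\mathcal L,d)$ if some seminorm $h$ on $X_d$ satisfies

$$h(v)-h(e^{-Ns}v)\le\int_0^s g_\mu(e^{-Nr}v)\,dr\qquad\text{for all } v\in X_d,\ s\ge0. \tag{4}$$

The supremum of the feasible $\mu$ is denoted $\kappa(\mathcal L,d)$.

Inequality (4) is linear in $(h,\mu)$, so $\kappa(\mathcal L,d)$ is the value of an infinite-dimensional convex program. It has a geometric form. Let $\mathcal P_s$ and $\mathcal Q_s$ be the sets of integrals $\int_0^se^{-Nr}P\hat Bu\,dr$ and $\int_0^se^{-Nr}P\hat Cw\,dr$ over admissible signals. If $\mathcal K$ is the symmetric compact convex set with support function $h$, then (4) says

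$$\mathcal K+\mathcal Q_s\subseteq e^{-Ns}\mathcal K+\mathcal P_s. \tag{5}$$

**Proposition 1.**

1. If $\mu\hat C\mathcal W\subseteq\hat B\mathcal U+\mathbb Rd$, then $\mu$ is feasible.
2. If $\mu$ is feasible, then $\mu\pi_j\hat C\mathcal W\subseteq\pi_j\hat B\mathcal U+\mathbb R\pi_jd$ for every $j$.
3. We have $\kappa(\mathcal L,d)>0$ if and only if $D_j\cap d^\perp=\{0\}$ for every $j$. In that case $(N,P\hat B)$ is controllable on $X_d$.
4. $\mathcal L$ passes the rank test if and only if $\kappa(\mathcal L,\pi_kAz)>0$ for some $z\in\mathcal L$.

**Proof.** For item 1, take $h=0$. For item 2, let $v\in G_j\cap d^\perp$. Then $e^{-Ns}v=e^{-js}v$, so (4) gives $g_\mu(v)\ge jh(v)\ge0$. The inclusion follows by separation.

A nonzero $v\in D_j\cap d^\perp$ has $g_\mu(v)<0$ for all $\mu>0$, so its existence forces $\kappa(\mathcal L,d)=0$. If there is no such vector, the Hautus test gives controllability. The seminorm

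$$h(v):=\int_0^\infty e^{-r}g_0(e^{-Nr}v)\,dr$$

is then a norm on $X_d$. Differentiating in $s$ shows that

$$h(v)-h(e^{-Ns}v)=\int_0^s(g_0-h)(e^{-Nr}v)\,dr.$$

For small $\mu$ we have $h\ge\mu\sigma_{\hat C\mathcal W}$ on $X_d$, which yields (4). This proves item 3.

Since $d\in G_k$, the condition of item 3 holds exactly when the deficit is $0$, or when it is $1$ and $d\not\perp D_k$. For $d=\pi_kAz$, the relation $d\not\perp D_k$ means $Az\notin E_{k-1}+\operatorname{Im}(A^{k-1}B)$. This proves item 4. ∎

Above $\kappa(\mathcal L,d)$, the adversary wins the tangent game with a margin that does not depend on the initial state.

**Proposition 2.** If $\mu>\kappa(\mathcal L,d)$, there is $\gamma>0$ such that for every $\xi_0\in X_d$ some adversary ensures

$$\Big\|\xi_0+\int_0^\infty e^{-Ns}P(\hat Bu+\hat Cw)\,ds\Big\|\ge\gamma\qquad\text{for all } u. \tag{6}$$

**Proof.** Let $R:=1+\max\|P(\hat Bu+\hat Cw)\|$ over admissible input values. For $\delta>0$, let $\mathcal K_0$ be the ball of radius $R$ in $X_d$, and let

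$$\mathcal K_{i+1}:=\{\xi\in\mathcal K_0:\ \xi+\mathcal Q_\delta\subseteq e^{-N\delta}\mathcal K_i+\mathcal P_\delta\}.$$

These sets are compact, convex, symmetric and decreasing in $i$.

Suppose that they are all nonempty for every $\delta$. By compactness, their intersection is nonempty and satisfies (5) for $s=\delta$. Its support function $h_\delta$ is $R$-Lipschitz, and by telescoping it satisfies (4) for all multiples $s$ of $\delta$. Along a subsequence of $\delta=2^{-j}$, the $h_\delta$ converge to a seminorm. The limit satisfies (4) for dyadic $s$, hence for all $s$. This contradicts $\mu>\kappa(\mathcal L,d)$.

Thus $\mathcal K_l=\emptyset$ for some $\delta$ and $l$. Consider (3) at the multiples of $\delta$. If $\xi\in\mathcal K_0\setminus\mathcal K_{i+1}$, the adversary can choose $w$ on the next step so that the next state is outside $\mathcal K_i$ for all $u$. Therefore it can force $\|\xi(s)\|>R$ at some $s\le l\delta$. The vector in (6) equals $e^{-Ns}(\xi(s)+b)$ with $\|b\|\le R-1$. Its norm is at least $\gamma:=e^{-nl\delta}$. ∎

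## 5 Reaching the Target

The controller keeps an estimate $\tau$ of the time to go and uses its rate of change as an additional input.

**Proposition 3.** Let $\mathcal L$ have order $k$, let $z\in\mathcal L$, and let $d\in\{0,\pi_kAz\}$ satisfy $\kappa(\mathcal L,d)>0$. Then $\mathcal L$ is resiliently reachable from a nonempty open set of states

- (a) for every $\mu<\kappa(\mathcal L,d)$, if $k\ge2$ or $d=0$;
- (b) for all sufficiently small $\mu$, in the remaining case.

**Proof.** *Step 1: rescaling.* Introduce variables $\tau$ and $s$ with

$$\dot\tau=-1+\tau^{k-1}\lambda,\qquad \tau(0)=\tau_0\le1,\qquad \dot s=1/\tau,\qquad s(0)=0.$$

The scalar $\lambda$ is chosen below, and $\lambda=0$ if $d=0$. Let $\zeta:=e^{A\tau}x-z$ and $\xi:=\Pi_\tau\zeta$. Then

$$\dot\zeta=e^{A\tau}(Bu+Cw)+\tau^{k-1}\lambda A(z+\zeta). \tag{7}$$

With primes denoting derivatives in $s$,

$$\xi'=(1-\tau^{k-1}\lambda)N\xi+\tau\Pi_\tau e^{A\tau}(Bu+Cw)+\lambda\,\tau^k\Pi_\tau A(z+\zeta).$$

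Write $\zeta=\pi_0\zeta+\sum_j\tau^j\pi_j\xi$. By Lemma 1 of the Appendix, for $\tau\le1$,

$$\tau^k\Pi_\tau A\pi_0\zeta=O(\|\zeta\|),\qquad \tau^{k+j}\Pi_\tau A\pi_j\xi=O(\tau^{\min(j,k-1)}\|\xi\|).$$

For admissible inputs, the same lemma then gives

$$\xi'=N\xi+\hat Bu+\hat Cw+\lambda d+\varrho,\qquad \|\varrho\|\le c_0\tau+c_0|\lambda|\big(\tau+\|\zeta\|+\tau^{\min(1,k-1)}\|\xi\|\big). \tag{8}$$

*Step 2: a reference trajectory.* Fix a feasible $\mu_1>0$, with $\mu_1>\mu$ in case (a), and let $\mathcal K$ be its set in (5). Put $\theta:=\mu/\mu_1<1$ and let $\delta\in(0,1]$. In this step and the next, implied constants do not depend on $\theta$, $\delta$ or $\tau_0$.

Multiply (5) by $\theta$, take $s=\delta$, and replace the control signal by its mean. For every $\eta\in\theta\mathcal K$ and $\bar w\in\mu\mathcal W$, we obtain $\bar u\in\theta\mathcal U$ and $\eta^+\in\theta\mathcal K$ with

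$$\eta^+=\eta+\delta\big(N\eta+P\hat B\bar u+P\hat C\bar w\big)+O(\theta\delta^2).$$

Divide the $s$-axis into steps of length $\delta$. On each step, let $\bar w$ be the mean of $w$ over the previous step, with $\bar w=0$ on the first. Start from $\eta(0)=0$, apply the rule above, and interpolate $\eta$ linearly. This causal construction gives $\eta=O(\theta)$ and

$$\eta'=N\eta+P\hat B\bar u+P\hat C\bar w+O(\theta\delta),\qquad \iota(s):=\int_0^sP\hat C(w-\bar w)\,dr=O(\theta\delta).$$

*Step 3: the controller.* By Proposition 1, there is $F$ making $N+P\hat BF$ Hurwitz on $X_d$. Set

$$\chi:=P\xi-\eta-\iota,\qquad u:=\bar u+F\chi.$$

If $d\ne0$, also set $a:=\langle\xi,d\rangle/\|d\|^2$ and $\lambda:=-(k+1)a$. On each step, the closed loop is a Carathéodory equation in $t$ that is locally Lipschitz while $\tau>0$. From (8),

$$\chi'=(N+P\hat BF)\chi+P\varrho+O(\theta\delta),\qquad a'=-a+O(\theta+\|\chi\|+\|\varrho\|).$$

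Hence there is $c_1\ge1$ with the following property. If $\|\xi(0)\|\le\theta\delta$, then as long as $\|\varrho\|\le\theta\delta$,

$$\|\chi\|\le c_1\theta\delta,\qquad \|\xi\|+|\lambda|\le c_1\theta. \tag{9}$$

*Step 4: choice of the parameters.* In case (a), choose $\delta$ so that $F\chi\in(1-\theta)\mathcal U$ whenever $\|\chi\|\le2c_1\theta\delta$. In case (b), first choose $\delta$ so that $F\chi\in\frac12\mathcal U$ whenever $\|\chi\|\le2c_1\delta$. Then take $\mu$ so small that $2c_1\theta\le\frac12$ and $4c_0c_1^2\theta\le\delta/2$.

Let $\tau_0$ be small, and let $x_0$ belong to the open set $\|e^{A\tau_0}x_0-z\|<\theta\delta\tau_0^n$. Then $\|\xi(0)\|\le\theta\delta$. Consider the maximal interval on which $\tau>0$ and (9) holds strictly with $2c_1$ in place of $c_1$.

On this interval, $u$ is admissible and $|\tau^{k-1}\lambda|\le\frac12$. So $\tau$ decreases at rate at least $\frac12$, and the interval has length at most $2\tau_0$. By (7), $\zeta=O(\tau_0)$. By (8), $\|\varrho\|=O(\tau_0)$ in case (a), and $\|\varrho\|\le\theta\delta/2+O(\tau_0)$ in case (b). For small $\tau_0$ we get $\|\varrho\|\le\theta\delta$, so (9) itself holds.

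The interval can therefore end only when $\tau$ reaches $0$. At that time $(I-\pi_0)\zeta=\sum_j\tau^j\pi_j\xi$ tends to $0$, and so $x\in\mathcal L$. ∎

## 6 Avoiding the Target

### 6.1 Outside the core

An adversary that wins the tangent game at a point can dodge a neighborhood of that point while hardly changing its other plans.

**Proposition 4.** Let $\mathcal L$ have order $k\ge2$. Let $z\in\mathcal L$ satisfy $d:=\pi_kAz\ne0$ and $\mu>\kappa(\mathcal L,d)$. Then there is $\rho>0$ such that $\mathcal S:=\mathcal L\cap\mathbb B(z,\rho)$ has the following property. For every $x_0\notin\mathcal S$, every $T,\varepsilon_0>0$ and every adversary $\beta$, some adversary $\tilde\beta$ avoids $\mathcal S$ on $[0,T]$, and for each $u$ the signals $\tilde\beta(u)$ and $\beta(u)$ differ on a subset of $[0,T]$ of measure at most $\varepsilon_0$.

**Proof.** The function $\phi(x):=\langle d,x-z\rangle/\|d\|^2$ serves as a clock. It vanishes on $\mathcal L$. Since $d\perp E_{k-1}\supseteq\operatorname{Im}\bar B$, its derivative along any trajectory is $\langle d,Ax\rangle/\|d\|^2$, which equals $1$ at $z$. Take $\rho\le\frac14$ so small that $\dot\phi\in[\frac12,2]$ in $\mathbb B(z,4\rho)$. Let $c$ bound the speed of the state in $\mathbb B(z,1)$. We then take $\tau$ small compared with $\rho$, and set $\varepsilon:=\tau^{n+1}$. Implied constants do not depend on $\rho$ or $\tau$.

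*The maneuver.* Call a state *critical* if it lies in $\mathbb B(z,2\rho)$ and $\phi=-\tau$. Whenever the state is critical, $\tilde\beta$ performs a maneuver of duration $3\tau$. At all other times it plays $\beta(u)$. During a maneuver the state stays in $\mathbb B(z,3\rho)$, so $\phi$ increases and ends positive.

Shift time so that a maneuver starts at $0$ from the state $x_c$. Let $t_*\in[\tau/2,2\tau]$ solve $\phi(e^{At_*}x_c)=0$. On $[0,t_*)$, the adversary plays the strategy of Proposition 2 for $\xi_0:=P\Pi_{t_*}(e^{At_*}x_c-z)$, in the time $s$ defined by $t=t_*(1-e^{-s})$. It plays $w=0$ for the rest of the maneuver. By Lemma 1, $P\Pi_{t_*}(x(t_*)-z)$ differs from the vector in (6) by $O(\tau)$. Hence

$$\|P\Pi_{t_*}(x(t_*)-z)\|\ge\gamma-O(\tau). \tag{10}$$

*The maneuver succeeds.* Suppose that $\|x(t_1)-z_1\|<\varepsilon$ for some $z_1\in\mathcal S$ and $t_1\in[0,3\tau]$. Since $d^\top A^j\bar B=0$ for $j\le k-2$, the inputs change $\phi$ by $O(\tau^k)$ during the maneuver. So $\phi(e^{At_1}x_c)=O(\tau^k)$, and $\Delta:=t_*-t_1=O(\tau^k)$. Variation of constants gives

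$$x(t_*)-z=(z_1-z)+\Delta Az_1+\sum_{i\ge2}\frac{\Delta^i}{i!}A^iz_1+\int_{t_1}^{t_*}e^{A(t_*-t)}(Bu+Cw)\,dt+O(\varepsilon).$$

We apply $P\Pi_{t_*}$ to each term, using Lemma 1.

- The first term lies in $E_0$ and gives $0$.
- The second gives $\Delta t_*^{-k}\big(P\pi_kAz_1+O(\tau)\big)$. This is $O(\rho+\tau)$, because $P\pi_kAz=Pd=0$.
- We have $A^iz_1\in E_{k+i-1}$, and $|\Delta|^it_*^{-(k+i-1)}=(|\Delta|/t_*^k)(|\Delta|/t_*)^{i-1}$. As $k\ge2$, the series gives $O(\tau)$.
- The integral gives $O(|\Delta|/\tau)=O(\tau)$.
- The last term gives $O(\varepsilon\tau^{-n})=O(\tau)$.

The total is $O(\rho+\tau)$, which contradicts (10) for small $\rho$ and $\tau$. Fix $\rho$ accordingly.

*No approach is missed.* Suppose that $\operatorname{dist}(x(t_1),\mathcal S)<\varepsilon$ at some time $t_1$. Since $x_0\notin\mathcal S$, we have $t_1>3\tau$ for small $\tau$. The state lies in $\mathbb B(z,2\rho)$ during $[t_1-3\tau,t_1]$, and $|\phi(x(t_1))|<\tau/2$. It was therefore critical at some time in $(t_1-3\tau,t_1)$. A maneuver started at that time and covers $t_1$, which we have just excluded.

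*Maneuvers are rare.* Between two maneuvers, $\phi$ must return from a positive value to $-\tau$. The state must then leave $\mathbb B(z,4\rho)$, which takes time at least $\rho/c$. The maneuvers occupy a total time of at most $3\tau(1+cT/\rho)$, which is below $\varepsilon_0$ for small $\tau$. ∎

We now attach a number to each point of the target. For $z\in\mathcal L_i\setminus\mathcal L_{i+1}$, with $\mathcal L_i$ of order $k\ge2$, let $\kappa(z):=\kappa(\mathcal L_i,\pi_kAz)$. For $z\in\mathcal V$, let $\kappa(z):=\kappa(\mathcal V,0)$.

**Proposition 5.** Assume that $\mu>\kappa(z)$ for all $z\in\mathcal M\setminus\mathcal V$, and let $x_0\notin\mathcal M$. Any adversary that avoids $\mathcal V$ on $[0,T]$ can be modified, on a set of times of arbitrarily small measure, so as to avoid $\mathcal M$. In particular, if $\mathcal V$ is empty or evadable, then $\mathcal M$ is evadable.

**Proof.** Changing $w$ on a set of measure $\varepsilon_0$ moves the trajectory by $O(\varepsilon_0)$, uniformly in $u$. So an adversary that avoids a closed set still avoids it after a sufficiently small modification.

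We climb from $\mathcal V$ to $\mathcal L_0$. Suppose that an adversary keeps the state at distance at least $2\varepsilon$ from $\mathcal L_{i+1}$. All trajectories stay in some ball $\mathbb B(0,R)$ on $[0,T]$. The adversary thus avoids

$$\mathcal S_0:=\{x:\operatorname{dist}(x,\mathcal L_{i+1})\le\varepsilon\}\cup\{x:\|x\|\ge R+1\}.$$

The closure of $\mathcal L_i\setminus\mathcal S_0$ is a compact subset of $\mathcal L_i\setminus\mathcal L_{i+1}$. It is covered by finitely many sets $\mathcal S_1,\dots,\mathcal S_l$ given by Proposition 4. We modify the adversary for each of them in turn, each time so slightly that the earlier sets remain avoided. The result avoids $\mathcal L_i$. ∎

### 6.2 On the core

There is no clock on the core, and the adversary may have to act at all times. The second maneuver below is a variant of the counter-control used in [4].

**Proposition 6.** A nonempty core $\mathcal V$ is evadable under either of the following conditions:

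- (a) $\mu C\mathcal W\not\subseteq B\mathcal U+\vec{\mathcal V}+[-Az,Az]$ for every $z\in\mathcal V$;
- (b) $\mu AC\mathcal W\not\subseteq AB\mathcal U+\vec{\mathcal V}+\operatorname{Im}\bar B$.

**Proof.** Fix $x_0\notin\mathcal V$ and $T$. Trajectories stay in a bounded set, with speed at most some $c>0$. The adversary acts on steps of a small length $\tau$.

(a) By separation and compactness, there is $\rho>0$ with the following property. For each $z\in\mathcal V$ within distance $1$ of that bounded set, some unit vector $v\perp\vec{\mathcal V}$ satisfies

$$\mu\sigma_{C\mathcal W}(v)-\sigma_{B\mathcal U}(v)-|\langle v,Ax\rangle|\ge\rho\qquad\text{for all } x\in\mathbb B(z,\rho).$$

Take $3c\tau\le\min(\rho,1)$, and let $\ell$ be the distance to $\mathcal V$ at the start of a step. If $\ell\ge2c\tau$, the distance stays at least $c\tau$ whatever is played.

Otherwise, let $z$ be the nearest point of $\mathcal V$. Choose the sign of $v$ so that $\langle v,x-z\rangle\ge0$, and play the $w$ that maximizes $\langle v,Cw\rangle$. At time $t$ into the step, the distance is at least

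$$\max(\rho t,\ \ell-ct)\ge\frac{\rho\ell}{\rho+c}.$$

At the end of the step it is at least $\rho\tau$. These bounds are uniform in $u$.

(b) By separation, there is $v\perp\vec{\mathcal V}+\operatorname{Im}\bar B$ with

$$2\gamma:=\mu\sigma_{AC\mathcal W}(v)-\sigma_{AB\mathcal U}(v)>0.$$

Fix $z\in\mathcal V$, and let $\phi:=\langle v,x-z\rangle$ and $\psi:=\langle v,Ax\rangle$. Both vanish on $\mathcal V$, which has order $1$. Moreover,

$$\dot\phi=\psi,\qquad \dot\psi=\langle v,A^2x\rangle+\langle v,A(Bu+Cw)\rangle.$$

Take $\tau$ so small that $\langle v,A^2x\rangle$ varies by at most $\gamma$ during a step, and that $c\tau<\operatorname{dist}(x_0,\mathcal V)$. Let $a$ be the value of $\langle v,A^2x\rangle$ at the start of a step. By playing a suitable multiple of a maximizer of $\langle v,ACw\rangle$, the adversary can hold $\dot\psi$ at either of the constants $b=a\pm\gamma$.

The first step stays away from $\mathcal V$, and one of the two choices ends it with $\psi\ne0$. From $(\phi_0,\psi_0)\neq0$, the curve

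$$\big(\phi_0+\psi_0t+bt^2/2,\ \psi_0+bt\big)$$

can meet the origin only if $\phi_0\ne0$ and $b=\psi_0^2/(2\phi_0)$. One of the two choices therefore misses the origin. The larger of the two miss distances is a positive continuous function of $(\phi_0,\psi_0,a)$. By compactness and induction over the finitely many steps, $\|(\phi,\psi)\|$ is bounded below after the first step, uniformly in $u$. ∎

## 7 Necessary and Sufficient Conditions

We can now solve Problem 1 for every affine target.

**Theorem 2** (Rank condition). We have $\mu^*>0$ if and only if one of the nonempty subspaces $\mathcal L_i$, the core included, passes the rank test. More precisely:

1. If one passes, then for all small $\mu$ the target is resiliently reachable from a nonempty open set.
2. If one passes and $(A,B)$ satisfies the hypotheses of Theorem 1, then there is $\mu_0>0$ such that for $\mu\le\mu_0$ the target is resiliently reachable from every state.
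3. If none passes, the target is evadable for every $\mu>0$.

**Proof.** Item 1 follows from Propositions 1 and 3.

For item 2, take a ball $\mathbb B(x_1,\varepsilon)$ from which $\mathcal M$ is resiliently reachable at some amplitude, hence at all smaller ones. By Theorem 1, a signal $\bar u\in\mathcal F(\frac12\mathcal U)$ steers $\dot{\bar x}=A\bar x+B\bar u$ from $x_0$ to $x_1$. Apply $u=\bar u+F(x-\bar x)$ with $A+BF$ Hurwitz. Then $x-\bar x=O(\mu)$, uniformly in time and in $x_0$. For $\mu$ below a threshold independent of $x_0$, this input is admissible and brings the state into the ball.

For item 3, Proposition 1 gives $\kappa(z)=0$ on $\mathcal M\setminus\mathcal V$. By Proposition 5, it suffices to show that a nonempty core is evadable. All spaces below refer to $\mathcal V$.

Suppose that $D_j$ contains some $v\ne0$ with $j\ge2$. Since $A^{j-2}E_1\subseteq E_{j-1}$, the vector $(A^\top)^{j-2}v$ is orthogonal to $E_1$. It annihilates $AB$ but not $AC$, so Proposition 6(b) applies.

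Otherwise $D_j=\{0\}$ for all $j\ge2$. As $\mathcal V$ fails the test, Proposition 1 gives, for each $z\in\mathcal V$, a nonzero $v\in D_1$ orthogonal to $Az$. It is orthogonal to $\vec{\mathcal V}$ and annihilates $B$ but not $C$, so Proposition 6(a) applies.

Finally, a nonempty open set is not contained in $\mathcal M$. The stated equivalence follows from items 1 and 3 and Lemma 2. ∎

The stratification cannot be omitted. Take $\dot y_1=x_3+w$, $\dot x_3=u_1$, $\ddot y_2=u_2$, with target $y_1=y_2=0$. The target itself fails the test, but $\mathcal L_1=\mathcal M\cap\{\dot y_2=0\}$ passes. The controller wins by holding $y_2$ at zero and letting $y_1$ cross zero.

We turn to Problem 2.

**Theorem 3** (Critical amplitude). Let $\kappa^*:=\sup_{z\in\mathcal M}\kappa(z)$. We always have $\mu^*\ge\kappa^*$. Moreover:

- (a) If $H\bar B=0$, then $\mu^*=\kappa^*$.
- (b) If $\mathcal V=\emptyset$ or $A\mathcal V\subseteq\vec{\mathcal V}$, then $\mu^*=\kappa^*$.
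- (c) If $\operatorname{rank}H\bar B=q$, then
$$\mu^*=\sup\big\{\mu\ge0:\ \mu HC\mathcal W\subseteq HB\mathcal U+[-HAz,HAz]\ \text{ for some } z\in\mathcal M\big\}.$$

In these three cases, $\mathcal M$ is resiliently reachable from a nonempty open set if $\mu<\mu^*$, and evadable if $\mu>\mu^*$.

**Proof.** For $\mu<\kappa^*$, Proposition 3(a) gives reachability from an open set. For (a) and (b), let $\mu>\kappa^*$. By Proposition 5, it remains to show that a nonempty core is evadable.

(a) The order of $\mathcal M$ is at least $2$. Otherwise $\vec{\mathcal M}$ would be a proper $A$-invariant subspace containing $\operatorname{Im}\bar B$. In particular $\mathcal M\neq\mathcal V$.

Suppose that Proposition 6(b) does not apply. Then for each $w\in\mu\mathcal W$ there is $u\in\mathcal U$ such that $b:=Bu+Cw$ satisfies $Ab\in E_1(\mathcal V)$. By Lemma 1,

$$A^{j-1}b\in E_{j-1}(\mathcal V)\subseteq E_{j-1}(\mathcal M)\qquad\text{for } j\ge2.$$

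Also $b\in E_0(\mathcal M)$, since $H\bar B=0$. Thus $\hat Bu+\hat Cw=0$ in the tangent game of $\mathcal M$. Proposition 1 gives $\kappa(z)\ge\mu$ on $\mathcal M\setminus\mathcal L_1$, a contradiction.

(b) Suppose that Proposition 6(a) does not apply. Since $A\mathcal V\subseteq\vec{\mathcal V}$, for each $w\in\mu\mathcal W$ there is $u\in\mathcal U$ with $Bu+Cw\in\vec{\mathcal V}$. This subspace is $A$-invariant, so $\hat Bu+\hat Cw=0$ in the tangent game of $\mathcal V$. Hence $\kappa(\mathcal V,0)\ge\mu$, a contradiction.

(c) Here $E_1=\mathbb R^n$, so $\mathcal V=\mathcal M$. Above the stated supremum, Proposition 6(a) gives evadability. Below it, we use a form of parallel pursuit [11].

Let the inclusion hold at $z$ for an amplitude $\mu/\theta$ with $\theta<1$, and put $d:=HAz$. With $\dot\tau=-1+\lambda$ and $\tau(0)=\tau_0$, the error $\chi:=Hx-y_{tg}+\tau d$ obeys

$$\dot\chi=HA(x-z)+HBu+HCw+\lambda d.$$

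The inclusion shows that $[HB\ d]$ is onto. Let $R$ be a right inverse. Let $(\bar u,\bar\lambda)$ be the least-norm element of $\theta(\mathcal U\times[-1,1])$ such that $HB\bar u+\bar\lambda d=-HCw(t)$. Apply

$$(u,\lambda)=(\bar u,\bar\lambda)-R\Big(HA(x-z)+\tfrac{2}{\tau_0}\chi(0)\,\mathbf 1_{t\le\tau_0/2}\Big).$$

If $x_0$ is within $\tau_0^2$ of $z-\tau_0Az$, the correction term is $O(\tau_0)$ up to time $2\tau_0/(1-\theta)$. For small $\tau_0$ we thus have $u\in\mathcal U$ and $|\lambda|\le(1+\theta)/2$. Then $\tau$ vanishes at some time in $[\tau_0/2,\ 2\tau_0/(1-\theta)]$. Since $\chi=0$ from time $\tau_0/2$ on, the state is then in $\mathcal M$. ∎

For outputs that share one relative degree, the answer is explicit.

**Corollary 1.** Let $\nu\ge2$. Assume that $HA^j\bar B=0$ for $j\le\nu-2$ and $\operatorname{rank}HA^{\nu-1}\bar B=q$. With $\mathcal P:=HA^{\nu-1}B\mathcal U$ and $\mathcal Q:=HA^{\nu-1}C\mathcal W$,

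$$\mu^*=\sup\{\mu\ge0:\ \mu\mathcal Q\subseteq\mathcal P+\mathbb Rd\ \text{ for some } d\in\mathbb R^q\}.$$

In particular, $\mu^*=\infty$ when a single actuator is lost.

**Proof.** The map $x\mapsto(Hx,\dots,HA^{\nu-1}x)$ is onto, because its product with $[A^{\nu-1}\bar B,\dots,\bar B]$ is block triangular with onto diagonal blocks. By induction, for $i\le\nu-1$,

$$\mathcal L_i=\{x: Hx=y_{tg},\ HAx=\dots=HA^ix=0\},$$

$$E_j(\mathcal L_i)=\{x: HA^lx=0\ \text{ for } 0\le l\le\min(i,\nu-1-j)\},$$

and $\mathcal L_i$ has order $k=\nu-i$.

The map $HA^i$ identifies $E_k/E_{k-1}$ with $\mathbb R^q$ and sends $A^{k-1}\bar B$ to $HA^{\nu-1}\bar B$. By item 2 of Proposition 1 with $j=k$, every $\kappa(z)$ is at most the stated supremum.

For $i=0$, the only nonzero $G_j$ is $G_\nu$. Item 1 then shows that $\mu$ is feasible at $z\in\mathcal M\setminus\mathcal L_1$ whenever $\mu\mathcal Q\subseteq\mathcal P+\mathbb R\,HAz$. The vector $HAz$ takes every nonzero value on that set. Theorem 3(a) concludes the proof. ∎

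Thus, apart from the critical amplitude, the adversary evades exactly when every hyperplane through the origin contains a covector $v$ with $\mu\sigma_{\mathcal Q}(v)>\sigma_{\mathcal P}(v)$. Condition (2) asks for a whole plane of such covectors, which is strictly more.

For instance, let $\mathcal P$ be the unit ball and $\mathcal Q$ the cube $[-1,1]^6$. For a unit $d$, the mean of $\langle p,d\rangle^2$ over the vertices $p$ is $1$. So the thinnest cylinder around $\mathcal Q$ has radius $\sqrt5$, and $\mu^*=1/\sqrt5<0.448$. On the unit circle of any plane, the mean of $\|v\|_1$ is at most $\frac2\pi\sqrt{12}$. So (2) requires $\mu>0.453$.

We next return to the point targets of [1].

**Corollary 2.** Let $\mathcal M=\{z\}$. If $Az=0$ or $Az\notin\operatorname{Im}\bar B$, then $\mu^*=\sup\{\mu:\mu C\mathcal W\subseteq B\mathcal U\}$. If $\operatorname{rank}\bar B=n$, then $\mu^*=\sup\{\mu:\mu C\mathcal W\subseteq B\mathcal U+[-Az,Az]\}$.

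**Proof.** The second claim is Theorem 3(c). For the first, Theorem 3(b) applies, and $G_1=\operatorname{Im}\bar B$ is orthogonal to the vector $d$ that defines $\kappa(z)$. Items 1 and 2 of Proposition 1 give the value. ∎

In the full-rank case, the drift at the target acts as one more healthy actuator. The duality used in [1] therefore does not carry over from prescribed to free arrival times.

Finally, suppose that $\mathcal M$ is a dangerous set which the controller must avoid. Let $\mu^\dagger$ be the critical amplitude of the system in which $(B,\mathcal U)$ and $(C,\mathcal W)$ are interchanged.

**Corollary 3** (Safety). Assume that $H\bar B=0$.

1. If $\mu\mu^\dagger<1$, then for every $x_0\notin\mathcal M$ and every $T$, some controller keeps the state at a positive distance from $\mathcal M$ on $[0,T]$, uniformly in $w$. Any controller that does so for the core can be made to do so for $\mathcal M$ by a change on a set of times of arbitrarily small measure.
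2. If $\mu\mu^\dagger>1$, there are $x_0\notin\mathcal M$ and $T$ for which no controller does so.

**Proof.** Consider the game in which the pursuing player has the input set $\mu\mathcal W$ and the avoiding player has $\mathcal U$, at amplitude $1$. By Theorem 3(a) and the homogeneity of (4), its critical amplitude is $\mu\mu^\dagger$. Item 1 follows from Theorem 3 and Proposition 5. Item 2 follows from Theorem 3 and Lemma 2. ∎

The change in item 1 moves the trajectory by an arbitrarily small amount. A mission that the original controller completes with a positive tolerance is thus still completed.

## 8 Examples

### 8.1 The ADMIRE fighter jet

Consider the linear nine-state model in [1], and let the target prescribe the three attitude angles. The input matrix has rank $6$ and acts on the first six states. The derivative of the attitude is an invertible function of the three body rates. The nominal system is thus controllable, and Corollary 1 applies with $\nu=2$.

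It is observed in [1] that neither thrust vectoring actuator can be canceled by the others. Nevertheless, $\mu^*=\infty$ for the loss of any single actuator. In the linear model, the attitude can then be attained exactly from an open set of states.

Now let both thrust vectoring actuators be lost. Every plane of covectors on the body rates contains a nonzero $v=(0,v_q,v_r)$ with no roll component. The entries of $\bar B$ give

$$\sigma_{\mathcal P}(v)\le4.22|v_q|+1.98|v_r|,\qquad \sigma_{\mathcal Q}(v)\ge6.62|v_q|+5.34|v_r|.$$

Hence $\mu^*<0.64$. At the actual amplitude $\mu=1$, every attitude target is evadable.

### 8.2 Orbital interception

The normalized in-plane Hill equations with a lost radial thruster are

$$\ddot y_1=3y_1+2\dot y_2+w,\qquad \ddot y_2=-2\dot y_1+u.$$

The input $w$ cannot be canceled at any amplitude, and by Corollary 2 the zero state is evadable for every $\mu>0$.

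For a position target, however, Corollary 1 gives $\mu^*=\infty$. The eigenvalues are $0,0,\pm i$, and the along-track input alone satisfies the Kalman rank condition. By Theorem 2, each position is resiliently reachable from every initial state once $\mu$ is small enough.

### 8.3 An irrational critical amplitude

Consider

$$\ddot y_1=u+w_1,\qquad y_2^{(3)}=u,\qquad y_3^{(4)}=w_2,\qquad |u|\le1,\quad |w_1|,|w_2|\le\mu,$$

with target $y_1=y_2=y_3=0$. One healthy actuator must bring three outputs to zero against two lost actuators. We show that

$$\mu^*=\omega^2/3\approx0.1184,\qquad\text{where }\omega\in(0,1)\text{ solves }\omega^3+3\omega=2.$$

This cubic has no rational root, so $\mu^*$ is irrational.

The target has order $4$, and $\mathcal L_1=\mathcal M\cap\{\dot y_3=0\}$. For $\mathcal L_1$ and all later subspaces, both $D_3$ and $D_4$ are nonzero, so $\kappa=0$ on $\mathcal L_1$. On $\mathcal M\setminus\mathcal L_1$, the vector $d$ lies along $y_3$. After rescaling one coordinate,

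$$X_d=\mathbb R^2,\qquad N=\operatorname{diag}(2,3),\qquad g_\mu(v)=|v_1+v_2|-\mu|v_1|.$$

By Theorem 3(a), $\mu^*$ is the supremum of the feasible amplitudes for these data.

*Lower bound.* Take $h(v):=(1+\omega^3)^{-1}\int_0^{\ln(1/\omega)}g_0(e^{-Nr}v)\,dr$. After differentiation in $s$, inequality (4) reduces to

$$(1+\omega^3)\,\mu|v_1|\le\omega^3|v_1+v_2|+|\omega^2v_1+\omega^3v_2|.$$

The right side is at least $\omega^2(1-\omega)|v_1|$, and $1+\omega^3=3(1-\omega)$. So $\omega^2/3$ is feasible.

*Upper bound.* Let $(h,\mu)$ satisfy (4). Put $a:=(1,-1)$, $b:=(1,-1/\omega)$ and $\alpha:=\omega/(1-\omega)$. Then $Na=\alpha(\omega^2a+b)$, so by subadditivity

$$h(e^{-Ns}a)\le(1-s\alpha\omega^2)h(a)+s\alpha h(b)+O(s^2).$$

Since $g_\mu(a)=-\mu$, inequality (4) at $a$ gives $\mu/\alpha\le h(b)-\omega^2h(a)$ as $s\to0$. For $s=\ln(1/\omega)$ we have $e^{-Ns}b=\omega^2a$, and (4) at $b$ gives

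$$h(b)-\omega^2h(a)\le\frac{1-\omega^3}{3\omega}-(1+\mu)\frac{1-\omega^2}{2}.$$

Combining the two inequalities and using $\omega^3+3\omega=2$ yields $\mu\le\omega^2/3$.

## 9 Conclusion and Future Work

For nominally controllable linear systems with symmetric convex input bounds, a rank test decides whether an affine target can be reached exactly against undesirable inputs of some positive amplitude. When the inputs do not enter the first derivative of the outputs, a family of convex programs gives the exact threshold between capture from an open set and evasion from all outside states.

The value of $\mu^*$ remains open when $0<\operatorname{rank}H\bar B<q$ and the core is nonempty with $A\mathcal V\not\subseteq\vec{\mathcal V}$. In that case $k=1$ on the core, and the term $\lambda\xi$ in (8) no longer vanishes with $\tau$, so the limiting game is bilinear. The behavior at $\mu=\mu^*$, asymmetric input sets, and the full set of winning initial states are also left open.

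## Appendix: Supporting Lemmata

**Lemma 1.** Let $\mathcal L$ have order $k$, and let $0<\tau\le1$.

1. $AE_j\subseteq E_{\max(k,j+1)}$ for all $j\ge0$.
2. $\|\Pi_\tau x\|\le\tau^{-j}\|x\|$ for $x\in E_j$, and $\tau^k\Pi_\tau Az=\pi_kAz+O(\tau\|z\|)$ for $z\in\mathcal L$.
3. Uniformly for $|r|\le1$, we have $\tau\Pi_\tau e^{A\tau r}\bar B=\sum_jr^{j-1}\pi_j[\hat B\ \hat C]+O(\tau)$.

**Proof.** Taking differences in $A\mathcal L\subseteq E_k$ gives $AE_0\subseteq E_k$. Together with the definition of $E_j$, this proves item 1. Item 2 holds because $\pi_i$ vanishes on $E_j$ for $i>j$, and $Az\in E_k$. Since $\pi_jA^i\bar B=0$ for $i\le j-2$, the exponential series gives

$$\pi_je^{A\tau r}\bar B=\frac{(\tau r)^{j-1}}{(j-1)!}\pi_jA^{j-1}\bar B+O(\tau^j),$$

which proves item 3. ∎

**Lemma 2.** If $\mathcal M$ is evadable, it is not resiliently reachable from any $x_0\notin\mathcal M$.

**Proof.** Let $\beta$ avoid $\mathcal M$ from $x_0$ on $[0,1]$. Delay it by setting $w(t):=\beta(u)(t-\delta)$, with $w=0$ on $[0,\delta)$. A change of variable in the variation of constants formula shows that the trajectory moves by $O(\delta)$, uniformly in $u$. For small $\delta$, the delayed adversary still avoids $\mathcal M$.

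Fix any controller. On successive intervals of length $\delta$, the delayed adversary determines $w$ from the past, and the controller then determines $u$. The resulting trajectory stays outside $\mathcal M$ on $[0,1]$. Repeating the construction from $x(1),x(2),\dots$ produces a signal $w$ against which the controller never reaches $\mathcal M$. ∎

## References

[1] J.-B. Bouvier and M. Ornik. Resilience of linear systems to partial loss of control authority. *Automatica*, 152, 2023. arXiv:2209.08034.

[2] O. Hájek. Duality for differential games and optimal control. *Mathematical Systems Theory*, 8(1):1–7, 1974.

[3] R. Padmanabhan and M. Ornik. Finite-time reachability for constrained, partially uncontrolled nonlinear systems. arXiv:2604.08327, 2026.

[4] L. S. Pontryagin and E. F. Mishchenko. The problem of evasion in linear differential games. *Differentsial'nye Uravneniya*, 7(3):436–445, 1971.

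[5] L. S. Pontryagin. A linear differential evasion game. *Proceedings of the Steklov Institute of Mathematics*, 112:27–60, 1971.

[6] R. V. Gamkrelidze and G. L. Kharatishvili. A differential game of evasion with nonlinear control. *SIAM Journal on Control*, 12(2), 1974.

[7] N. Satimov. On a way to avoid contact in differential games. *Mathematics of the USSR-Sbornik*, 28, 1976.

[8] A. A. Chikrii. On the evasion problem in a linear differential game. *Automation and Remote Control*, 38(9):1291–1295, 1978.

[9] J. Yong. On differential evasion games. *SIAM Journal on Control and Optimization*, 26, 1988.

[10] L. S. Pontryagin. Linear differential games of pursuit. *Mathematics of the USSR-Sbornik*, 40(3), 1981.

[11] A. A. Chikrii. *Conflict-Controlled Processes*. Kluwer, 1997.

[12] M. Heymann, M. Pachter, and R. Stern. Max-min control problems: A system theoretic approach. *IEEE Transactions on Automatic Control*, 21(4):455–463, 1976.

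[13] F. Blanchini. Set invariance in control. *Automatica*, 35(11):1747–1767, 1999.

[14] W. M. Wonham. *Linear Multivariable Control: A Geometric Approach*. Springer, 3rd edition, 1985.

[15] Y. Song, Y. Wang, J. Holloway, and M. Krstic. Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time. *Automatica*, 83:243–251, 2017.

[16] R. F. Brammer. Controllability in linear autonomous systems with positive controllers. *SIAM Journal on Control*, 10(2):339–353, 1972.
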